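# Stochastic-Gradient Descent Finds Global Minima of Wide, Deep, Constrained ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study projected stochastic-gradient descent (SGD) for empirical-risk minimization over deep networks with row-wise $\ell_1$-constraints. For ReLU and all other piecewise-affine activations, every depth, and every data set, we show that SGD with Gaussian initialization and small step sizes converges to the exact global minimum with high probability, once the network is wide enough. The reason is a property of the landscape: the critical points of all widths together take only finitely many objective values. This property fails for polynomial activations. For general activations and $\ell_1$-constraints on all layers, we show that any fixed accuracy is reached with a width and a number of steps that are polynomial in the input dimension and independent of the sample size.

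## 1 Introduction

Statistical guarantees for deep learning usually concern a global minimizer of the empirical risk over a norm-constrained class of networks. What one computes is the output of stochastic-gradient descent (SGD). Since the objective function is nonconvex, the two need not be related. The common hope is that width closes this gap.

One line of research supports this hope through the geometry of the landscape. Venturi et al. (2019) and Wang et al. (2022) show for wide, shallow networks that every parameter is joined to a global minimum by a path along which the objective does not increase. Lederer (2020) proves this at every depth under row-wise $\ell_1$-constraints, and he argues that constraints are what makes the problem meaningful for wide networks. But such paths can cross plateaus, and a descent method has no reason to find them. For instance, a ReLU network whose first-layer units are all strictly inactive on the data is a local minimum at any width. The question behind Lederer's paper, whether training returns the constrained empirical-risk minimizer, is therefore not settled by these results.

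A second line of research analyzes algorithms. Allen-Zhu et al. (2019), Du et al. (2019), and Nguyen (2021) drive the training error of wide, unconstrained networks to zero. Their arguments do not apply when constraints are active and the optimal error is positive. Mean-field theory allows for regularization, but its optimality results for noiseless training typically concern shallow, infinitely wide models and assume that the dynamics converge (Chizat and Bach, 2018; Wojtowytsch, 2020; Petit et al., 2026). Tsipory et al. (2026) treat deep networks with injected Gaussian noise. The closest result to ours is that of Chizat (2022), who obtains exact convergence at finite width for regularized shallow models with smooth features and a unique, nondegenerate solution.

We prove exact convergence in Lederer's framework, for fully connected ReLU networks of any depth and arbitrary data. The algorithm is a single run of projected SGD on all layers. We assume neither interpolation nor uniqueness or nondegeneracy of the solution. To our knowledge, this is the first such result for deep, nonlinear networks with active constraints.

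The main step is a theorem about the landscape. Wide random networks let SGD come close to the optimal value. But additional units also create additional critical points, whose values could approach the optimum even faster. We show that critical values do accumulate at the optimum for some polynomial activations, and that they cannot accumulate anywhere for piecewise-affine activations.

**Guide to the paper.** Section 2 states the results, and Section 5 discusses their scope. Section 3 develops the ideas behind the proofs, and Section 4 collects technical tools. All proofs are in the Appendix.

## 2 Deep-Learning Framework and Main Results

We first describe the networks and the algorithm and then state four theorems.

### 2.1 Constrained Feedforward Networks

Consider data $(x_1,y_1),\dots,(x_n,y_n)$ with $x_i\in\mathbb R^d$ and networks

$$
g_\Theta(x)=\Theta^l\sigma_l\bigl(\Theta^{l-1}\cdots\sigma_1(\Theta^0x)\bigr)\in\mathbb R^m
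$$

with $l\ge1$ hidden layers. The activations $\sigma_j:\mathbb R\to\mathbb R$ are locally Lipschitz and act elementwise. Fix $q\in[1,\infty]$ and $R,R_0\in(0,\infty)$. For given widths, the feasible set $\mathcal M$ consists of the parameters such that

- every row of $\Theta^0$ has $\ell_q$-norm at most $R_0$;
- every row of $\Theta^1,\dots,\Theta^l$ has $\ell_1$-norm at most $R$.

These are the constraints of Lederer (2020) in the case where they define a compact, convex set. The objective function is

$$
F(\Theta)=\frac1n\sum_{i=1}^n\ell\bigl(g_\Theta(x_i),y_i\bigr),
$$

where each $\ell(\cdot,y_i):\mathbb R^m\to\mathbb R$ is convex. We write $F^*$ for the infimum of $F$ over the feasible parameters **of all widths**.

We call a set or function *tame* if it is definable in the real exponential field, that is, by a first-order formula in real constants, $+$, $\cdot$, $<$, and $\exp$. Our exact results use the following condition.

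**Condition (A).** The activations are continuous and piecewise affine with finitely many pieces, and the functions $\ell(\cdot,y_i)$ are tame.

The condition covers ReLU, leaky ReLU, and hard tanh. It covers the least-squares, absolute-deviation, Huber, hinge, logistic, and cross-entropy losses.

We describe networks in terms of their units. The hidden units form layers $1,\dots,l$, and the output units form layer $l+1$. A unit $u$ has a row $W_u$ of incoming weights and a vector $z_u\in\mathbb R^n$ of preactivations on the data. A hidden unit in layer $j$ has the activations $h_u=\sigma_j(z_u)$. Thus $z_u=\sum_vW_{uv}h_v$ in layers $2,\dots,l+1$.

The constraints provide a number $B\ge1$ that bounds all $|z_{u,i}|$ and $|h_{u,i}|$ for all feasible parameters of all widths. We let $L\geq 1$ be a common Lipschitz constant of the activations on $[-B-1,B+1]$ and of the losses on $[-B-1,B+1]^m$ with the sup-norm. The letter $C$ denotes constants that depend only on $l,m,R,R_0,B,L$ and the initialization scale $s$ introduced below. Its value can change from line to line.

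### 2.2 Projected Stochastic-Gradient Descent

Backpropagation on sample $i$ picks a subgradient $r$ of $\ell(\cdot,y_i)$ at $g_\Theta(x_i)$. For each hidden unit $v$, it also picks a slope $\sigma'_v$ from the Clarke subdifferential of the activation at $z_{v,i}$. For ReLU at zero, this is any number in $[0,1]$. It then computes the signals

$$
\delta_o=r_o\quad\text{for output units }o,\qquad
\delta_v=\sigma'_v\sum_uW_{uv}\delta_u\quad\text{for hidden units }v. \tag{1}
$$

The resulting gradient has the entry $\delta_uh_{v,i}$ for the weight $W_{uv}$ and the row $\delta_ux_i$ for a first-layer unit $u$. Let $D_i(\Theta)$ be the convex hull of all gradients obtained in this way, and let $D(\Theta)=\frac1n\sum_iD_i(\Theta)$.

**Definition 1 (Critical points).** A parameter $\Theta\in\mathcal M$ is *critical* if some $V\in D(\Theta)$ satisfies $\langle V,\Gamma-\Theta\rangle\ge0$ for all $\Gamma\in\mathcal M$.

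By Clarke's chain rule, all local minima and all Clarke-stationary points are critical.

For the algorithm, all hidden layers have the same width $w$. The output matrix starts at zero. The other matrices are drawn with independent $N(0,s^2)$ entries, for any fixed $s>0$, and are then projected onto the constraints. The iteration is

$$
\Theta_{t+1}=\Pi(\Theta_t-\eta_tG_t). \tag{2}
$$

Here $\Pi$ is the Euclidean projection onto $\mathcal M$, which acts row by row, and the step sizes $\eta_t>0$ are deterministic. The direction $G_t$ averages the backpropagation gradients over a fresh, uniformly drawn minibatch of a fixed size between $1$ and $n$. Subgradients and slopes are chosen by any fixed measurable rule.

### 2.3 Convergence to Global Minima

Our main result is that this algorithm solves the constrained problem exactly.

**Theorem 1 (Global convergence).** Assume Condition (A). There is a $w_0$ such that for every width $w\ge w_0$, there is an $\bar\eta>0$ with the following property. If $\sum_t\eta_t=\infty$ and $\sum_t\eta_t^2\le\bar\eta^2$, then with probability at least $1-2/w$,

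$$
\lim_{t\to\infty}F(\Theta_t)=F^*.
$$

Hence, every accumulation point of SGD is an empirical-risk minimizer, and no wider network does better. One finite width serves for all accuracies.

The theorem would be false if only the output layer were trained. Take $l=n=m=1$, $q=d=2$, ReLU, $x_1\neq0$, and $\ell(a,y)=-a$. Every minimizer then has a first-layer row proportional to $x_1$, and such a row is almost surely absent at initialization.

Theorem 1 rests on a statement about the entire landscape.

**Theorem 2 (Finitely many critical values).** Assume Condition (A). There is a finite set $\mathcal V\subset\mathbb R$ that contains $F(\Theta)$ for every critical point $\Theta$ and every choice of the hidden widths. In particular, there is a $\gamma>0$, independent of the widths, such that every critical point with $F(\Theta)<F^*+\gamma$ satisfies $F(\Theta)=F^*$.

For one fixed architecture, finiteness is a standard consequence of tameness (Davis et al., 2020; Bolte and Pauwels, 2021). The content of the theorem is the uniformity in the widths. For one hidden layer with weight decay, such uniformity follows from the description of stationary points by subsampled convex programs in Wang et al. (2022). In deep networks, a hidden unit can serve arbitrarily many units above it, and critical points can be compromises spread over arbitrarily large graphs. The next theorem shows that this difficulty is real.

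**Theorem 3 (No gap for polynomial activation).** There is an instance with two hidden layers, polynomial activations, nine samples, and a linear loss in which the values of suboptimal critical points converge to $F^*$ as the width grows.

Approximate minimization does not need Condition (A), and it admits explicit bounds.

**Theorem 4 (Fixed accuracy).** For every $\varepsilon\in(0,1)$, there is a $w_1(\varepsilon)$ with the following property. Let $w\ge w_1(\varepsilon)$, let $\eta_t\le w^{-2}$ for all $t$, and let $\sum_t\eta_t=\infty$. Let $T$ be the first index with $\sum_{t<T}\eta_t\ge w^{-2/3}$. Then, with probability at least $1-1/w$,

$$
\min_{t<T}F(\Theta_t)\le F^*+\varepsilon .
$$

If $q=1$ and $\|x_i\|_\infty\le1$ for all $i$, one can take $w_1(\varepsilon)=(2d)^{C\varepsilon^{-4l}}$.

The choice $\eta_t=w^{-2}$ gives $T=\lceil w^{4/3}\rceil$. For fixed accuracy in the case $q=1$, the width and the number of steps are thus polynomial in $d$ and independent of $n$. Zhang et al. (2017) obtain polynomial-time guarantees at fixed accuracy for such networks with specially designed algorithms.

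Some superpolynomial cost is to be expected in Theorem 1. Take $l=m=1$, $q=\infty$, $R=R_0=1$, ReLU, and $\ell(a,y)=-a$, with inputs $\pm(e_a-e_b)$ for the edges $\{a,b\}$ of a graph. Then $-F^*$ is the fraction of edges in a maximum cut, so computing $F^*$ is NP-hard. See Bach (2017) and Wang and Pilanci (2023) for related reductions.

## 3 Underlying Concepts

We introduce three concepts. Skeletons yield Theorem 2, rich initializations yield Theorem 4, and runs combine the two into Theorem 1. The division into a global and a local phase follows Chizat (2022).

### 3.1 Skeletons

Assume Condition (A) in this subsection. Lederer (2020) removes redundant units with Carathéodory's theorem. That operation preserves the objective value. It need not preserve criticality, because a hidden unit is stationary only for the sum of the signals that it receives. We therefore keep all units and group them.

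The breakpoints of $\sigma_j$ divide $\mathbb R$ into finitely many *cells*, namely the breakpoints themselves and the complementary open intervals. The *pattern* of $z\in\mathbb R^n$ lists the cells that contain its coordinates. The preactivations available in layer $j$ form the sets

$$
Z_1=\bigl\{(\langle\theta,x_i\rangle)_{i\le n}:\|\theta\|_q\le R_0\bigr\},\qquad
Z_j=\Bigl\{\sum_{v\text{ in layer }j-1}\theta_vh_v:\|\theta\|_1\le R\Bigr\}\quad(j\ge2).
$$

Write $F(\Theta)=\mathcal L((z_o)_o)$, where $o$ runs over the output units and $\mathcal L$ is a convex, tame function on $\mathbb R^{m\times n}$.

**Lemma 1 (Multipliers).** At a critical point, there are vectors $\delta_u\in\mathbb R^n$, one for each unit, with the following properties.

1. $(\delta_o)_o$ is a subgradient of $\mathcal L$ at $(z_o)_o$.
2. For every unit $u$ in layer $j$, the vector $z_u$ minimizes $\langle\delta_u,\cdot\rangle$ over $Z_j$.
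3. For a hidden unit $v$ in layer $j$, put $b_v=\sum_uW_{uv}\delta_u$. If $z$ and $z'$ have the pattern of $z_v$, then $\langle\delta_v,z-z'\rangle=\langle b_v,\sigma_j(z)-\sigma_j(z')\rangle$.

Grouping units by their patterns is familiar from shallow networks (Wang et al., 2022). In deep networks, we also record how a unit is used.

**Definition 2 (Classes and skeleton).** Each output unit forms its own *class*. Given the classes of layer $j+1$, associate with a unit $v$ of layer $j$ the set

$$
E_v=\bigl\{(\mathcal C,\kappa):\ \mathcal C\text{ a class of layer }j+1,\ \kappa\in\{\pm1\},\ \operatorname{sign}W_{uv}=\kappa\text{ for some }u\in\mathcal C\bigr\}.
$$

Two units $v,v'$ of layer $j$ belong to the same class if $z_v$ and $z_{v'}$ have the same pattern and $E_v=E_{v'}$.

A triple $(\mathcal C,\mathcal C',\kappa)$ is an *edge* if $(\mathcal C,\kappa)\in E_v$ for $v\in\mathcal C'$. A class in a layer $j\ge2$ is *slack* if it contains a unit with $\|W_u\|_1<R$. The *skeleton* records the classes of each layer as abstract vertices, the patterns of the hidden classes, the edges, and the slack classes.

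If each activation has at most $P$ cells, the numbers of classes satisfy $N_{l+1}=m$ and $N_j\le P^n4^{N_{j+1}}$. Up to relabeling, only finitely many skeletons therefore occur across all widths.

**Proposition 1 (Coherence).** At a critical point, let $u$ and $u'$ belong to the same class of layer $j$. Then $z_u$ minimizes $\langle\delta_{u'},\cdot\rangle$ over $Z_j$.

Hence, each unit is optimal for the multiplier of every unit in its class. This lets us describe a class of any size by $n+1$ preactivations and $n$ multipliers.

**Definition 3 (Configurations).** A *configuration* $\omega$ of a skeleton $S$ assigns to each class $\mathcal C$ vectors $\zeta_{\mathcal C,0},\dots,\zeta_{\mathcal C,n}$ and $\mu_{\mathcal C,1},\dots,\mu_{\mathcal C,n}$ in $\mathbb R^n$. These must satisfy the following conditions for all indices $a,b,c$.

- (V1) For hidden $\mathcal C$, the vector $\zeta_{\mathcal C,b}$ has the pattern of $\mathcal C$.
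- (V2) For $\mathcal C$ in layer $1$, we have $\zeta_{\mathcal C,b}\in Z_1$.
- (V3) For every edge $(\mathcal C,\mathcal C',\kappa)$ with $\mathcal C'$ in layer $j$, we have $\langle\mu_{\mathcal C,a},\zeta_{\mathcal C,b}\rangle=R\kappa\langle\mu_{\mathcal C,a},\sigma_j(\zeta_{\mathcal C',c})\rangle$.
- (V4) For slack $\mathcal C$, we have $\langle\mu_{\mathcal C,a},\zeta_{\mathcal C,b}\rangle=0$.

We denote the set of configurations by $\Omega_S$ and put $\Phi_S(\omega)=\mathcal L((\zeta_{\{o\},0})_o)$.

Both $\Omega_S$ and $\Phi_S$ are tame, and neither involves the widths. A configuration need not correspond to any network.

For a function $\Phi$ on a set $\Omega\subset\mathbb R^N$, we call $\omega\in\Omega$ *stationary* if $(\Phi\circ c)'(0)=0$ for every $C^1$-curve $c:(-1,1)\to\Omega$ with $c(0)=\omega$ for which this derivative exists.

**Proposition 2 (Critical points give stationary configurations).** If $\Theta$ is critical and has skeleton $S$, then $\Phi_S$ has a stationary point $\omega\in\Omega_S$ with $\Phi_S(\omega)=F(\Theta)$.

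This proposition is the core of the paper. It reduces infinitely many architectures to finitely many finite-dimensional problems.

### 3.2 Rich Initializations

The global phase uses a familiar idea: random hidden layers contain useful features, and the problem is convex in the output layer (Daniely, 2017; Drews and Kohler, 2024). Here the comparison network must satisfy the constraints, and it must survive the simultaneous training of all hidden layers.

**Definition 4 (Richness).** A parameter $\Theta\in\mathcal M$ of width $w$ is *$\varepsilon$-rich* if

1. every column of $\Theta^1,\dots,\Theta^{l-1}$ has $\ell_1$-norm at most $5R\log w$;
2. some feasible output matrix $A$ with $\max_{o,u}|A_{ou}|\le Rw^{-3/4}$ satisfies $F(A,\Theta^{l-1},\dots,\Theta^0)\le F^*+\varepsilon$.

**Proposition 3 (Gaussian initializations are rich).** For every $\varepsilon\in(0,1)$ and all sufficiently large $w$, the initialization is $\varepsilon$-rich with probability at least $1-1/(2w)$. If $q=1$ and $\|x_i\|_\infty\le1$ for all $i$, then $w\ge(2d)^{C\varepsilon^{-4l}}$ suffices.

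**Proposition 4 (SGD exploits richness).** Let $\Theta_0$ be $\varepsilon$-rich with zero output matrix, and let $w\ge\max\{C,\max_i\|x_i\|_2^2\}$. With the step sizes and the index $T$ of Theorem 4, it holds with probability at least $1-1/(2w)$ that

$$
\min_{t<T}F(\Theta_t)\le F^*+\varepsilon+Cw^{-1/12}.
$$

### 3.3 Runs

Assume Condition (A), and fix the width. SGD does not decrease the objective at every step, so we must show that it cannot climb back to a higher critical value. Let $K\ge1$ bound the Euclidean norm of all elements of $D_i(\Theta)$ for all $i$ and $\Theta\in\mathcal M$.

**Definition 5 (Runs).** A *$\rho$-run* is a sequence in $\mathcal M$ of the form $\Theta_{t+1}=\Pi(\Theta_t-\eta_t(V_t+\xi_t))$, where $V_t\in D(\Theta_t)$, $\|V_t+\xi_t\|_2\le K$, $0<\eta_t\le\rho$, $\sum_t\eta_t=\infty$, and

$$
\Bigl\|\sum_{t=a}^b\eta_t\xi_t\Bigr\|_2\le\rho\qquad\text{for all }a\le b.
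$$

**Proposition 5 (Trapping and convergence).** Let $\mathcal V$ be the set from Theorem 2.

1. For all $c\notin\mathcal V$ and $\varepsilon>0$, there is a $\rho>0$ such that every $\rho$-run with $F(\Theta_0)\le c$ satisfies $F(\Theta_t)\le c+\varepsilon$ for all $t$.
2. If, for every $\rho>0$, some tail of $(\Theta_t)$ is a $\rho$-run, then $F(\Theta_t)$ converges to an element of $\mathcal V$.

The proof adapts the differential-inclusion method of Benaïm et al. (2005), Davis et al. (2020), and Bolte and Pauwels (2021).

## 4 Auxiliary Results

We now state four tools. Write $\|z\|_{\mathrm{av}}=(\frac1n\sum_iz_i^2)^{1/2}$, and let $\Pi_R$ be the Euclidean projection onto the $\ell_1$-ball of radius $R$.

### 4.1 Properties of $\ell_1$-Balls

**Lemma 2 ($\ell_1$-balls).** Let $z=\sum_v\theta_vh_v$ with $h_v\in\mathbb R^n$ and $\|\theta\|_1\le R$.

1. Suppose that $z$ minimizes $\langle\delta,\cdot\rangle$ over $\{\sum_v\theta'_vh_v:\|\theta'\|_1\le R\}$. Then $\langle\delta,z\rangle=R\operatorname{sign}(\theta_v)\langle\delta,h_v\rangle$ whenever $\theta_v\ne0$. If $\|\theta\|_1<R$, then $\langle\delta,z\rangle=0$.
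2. For every $\xi$, we have $\|\Pi_R(\theta+\xi)-\theta\|_1\le2\|\xi\|_1$.
3. If all $\|h_v\|_{\mathrm{av}}\le B$, then for every $k$ there are indices $v_1,\dots,v_k$ and signs $\kappa_1,\dots,\kappa_k$ with $\|z-\frac Rk\sum_a\kappa_ah_{v_a}\|_{\mathrm{av}}\le RB/\sqrt k$.

The third part is Maurey's lemma (Pisier, 1981).

### 4.2 Projected Gaussian Vectors

**Lemma 3 (Planting a sparse row).** Let $g\in\mathbb R^p$ have independent $N(0,s^2)$ entries. Let $c\in\mathbb R^p$ satisfy $\|c\|_1=R$ and have at most $k$ nonzero entries. There is an event $\mathcal E_c$ on which $\|\Pi_R(g)-c\|_1\le R/k$ and for which

$$
\mathbb P(\mathcal E_c)\ge(Ck^2p)^{-k}e^{-C\sqrt{\log p}}.
$$

Events that belong to vectors with different supports are disjoint.

### 4.3 Limits of Runs

**Lemma 4 (Limit curves).** Assume Condition (A), and fix the width. Consider a sequence of $\rho_\nu$-runs with $\rho_\nu\to0$. Interpolate each run linearly, placing $\Theta_t$ at time $\eta_0+\dots+\eta_{t-1}$. A subsequence converges uniformly on $[0,2]$ to a curve $\Theta(\cdot)$ in $\mathcal M$ along which $F$ is nonincreasing. If $F(\Theta(1))=F(\Theta(0))$, then $\Theta(0)$ is critical.

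### 4.4 Sard-Type Result

**Lemma 5 (Stationary values).** A tame function on a tame set takes only finitely many values at its stationary points.

This standard fact follows from two published results. The real exponential field is o-minimal (Wilkie, 1996). In an o-minimal field, the domain of a definable function can be partitioned into finitely many definable, connected $C^1$-submanifolds on each of which the function is $C^1$ (van den Dries, 1998, Chapter 7).

## 5 Discussion

We have shown that projected SGD computes the constrained empirical-risk minimizer of a sufficiently wide, deep ReLU network. Risk bounds for that estimator therefore apply to the accumulation points of the algorithm, with no term for the optimization error. The Rademacher complexity of networks with row-wise $\ell_1$-constraints can be bounded independently of the width (Golowich et al., 2018), so the width needed for optimization does not weaken these bounds.

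Theorem 1 is qualitative. Its proof gives $w_0=w_1(\gamma/2)$, but we do not estimate the gap $\gamma$ or the step-size threshold $\bar\eta$. Even the explicit widths of Theorem 4 are far beyond practice. Moreover, the global phase selects among features that are present at initialization. The proof uses the training of the hidden layers only to remove the remaining error.

The variance of the initialization is held fixed as the width grows, and some condition of this kind is necessary. With variance $1/w$, the projected rows are diffuse, and the second-layer preactivations tend to zero uniformly by Hoeffding's inequality. For $l=2$ and $\sigma_2(z)=\max\{0,z-1/2\}$, the algorithm then never moves, with probability tending to one.

Exact convergence for smooth activations remains open. Theorem 3 shows that it cannot follow from a width-independent gap in general. A proof would have to show that SGD avoids the nearly optimal critical points.

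## References

Z. Allen-Zhu, Y. Li, and Z. Song. A convergence theory for deep learning via over-parameterization. *ICML*, 2019.

F. Bach. Breaking the curse of dimensionality with convex neural networks. *J. Mach. Learn. Res.*, 2017.

M. Benaïm, J. Hofbauer, and S. Sorin. Stochastic approximations and differential inclusions. *SIAM J. Control Optim.*, 2005.

J. Bolte and E. Pauwels. Conservative set valued fields, automatic differentiation, stochastic gradient methods and deep learning. *Math. Program.*, 2021.

L. Chizat. Sparse optimization on measures with over-parameterized gradient descent. *Math. Program.*, 2022.

L. Chizat and F. Bach. On the global convergence of gradient descent for over-parameterized models using optimal transport. *NeurIPS*, 2018.

A. Daniely. SGD learns the conjugate kernel class of the network. *NeurIPS*, 2017.

D. Davis, D. Drusvyatskiy, S. Kakade, and J. Lee. Stochastic subgradient method converges on tame functions. *Found. Comput. Math.*, 2020.

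S. Drews and M. Kohler. On the universal consistency of an over-parametrized deep neural network estimate learned by gradient descent. *Ann. Inst. Statist. Math.*, 2024.

L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.

S. Du, J. Lee, H. Li, L. Wang, and X. Zhai. Gradient descent finds global minima of deep neural networks. *ICML*, 2019.

N. Golowich, A. Rakhlin, and O. Shamir. Size-independent sample complexity of neural networks. *COLT*, 2018.

J. Lederer. Optimization landscapes of wide deep neural networks are benign. arXiv preprint, 2020.

Q. Nguyen. On the proof of global convergence of gradient descent for deep ReLU networks with linear widths. *ICML*, 2021.

R. Petit, C. Poon, and G. Peyré. On the global convergence of gradient flow for wide shallow models beyond homogeneous nonlinearities. arXiv:2605.10775, 2026.

G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1981.

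M. Tsipory, O. Gaash, I. Harel, N. Srebro, and D. Soudry. Global convergence in deep networks via the second law of thermodynamics. arXiv:2610.24775, 2026.

L. Venturi, A. Bandeira, and J. Bruna. Spurious valleys in one-hidden-layer neural network optimization landscapes. *J. Mach. Learn. Res.*, 2019.

Y. Wang, J. Lacotte, and M. Pilanci. The hidden convex optimization landscape of regularized two-layer ReLU networks: an exact characterization of optimal solutions. *ICLR*, 2022.

Y. Wang and M. Pilanci. Polynomial-time solutions for ReLU network training: a complexity classification via Max-Cut and zonotopes. arXiv preprint, 2023.

A. Wilkie. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *J. Amer. Math. Soc.*, 1996.

S. Wojtowytsch. On the convergence of gradient descent training for two-layer ReLU-networks in the mean field regime. arXiv:2005.13530, 2020.

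Y. Zhang, J. Lee, M. Wainwright, and M. Jordan. On the learnability of fully-connected neural networks. *AISTATS*, 2017.

## Appendix A. Proofs

### A.1 Proofs of Theorems 1–4

The proofs of Theorems 2 and 4 do not use Theorem 1 or Proposition 5.

**Proof of Theorem 1.** SGD gets below the second-smallest critical value and stays there.

Take $\gamma\le1$ from Theorem 2, chosen so that $\mathcal V\cap(F^*,F^*+\gamma)=\emptyset$. Put $w_0=w_1(\gamma/2)$, and fix $w\ge w_0$. Let $\rho$ be given by Proposition 5(1) for $c=F^*+\gamma/2$ and $\varepsilon=\gamma/4$. Set

$$
\bar\eta=\min\Bigl\{w^{-2},\frac{\rho}{2K\sqrt w}\Bigr\}.
$$

Write $G_t=V_t+\xi_t$, where $V_t\in D(\Theta_t)$ is the conditional expectation of $G_t$ given the past. The partial sums of $\sum_t\eta_t\xi_t$ form a martingale with second moments at most $K^2\bar\eta^2$. By Doob's inequality, their norms stay at most $\rho/2$, except with probability $4K^2\bar\eta^2/\rho^2\le1/w$. In that case, the iterates form a $\rho$-run, and so does each of their tails.

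The martingale also converges almost surely, and $\eta_t\to0$. By Proposition 5(2), $F(\Theta_t)$ therefore converges almost surely to an element of $\mathcal V$.

By Theorem 4, some iterate satisfies $F(\Theta_t)\le c$, except with probability $1/w$. Proposition 5(1), applied to the tail that starts there, bounds the limit by $F^*+3\gamma/4$. The limit is at least $F^*$ and lies in $\mathcal V$, so it equals $F^*$. ∎

**Proof of Theorem 2.** Let $\mathcal V$ be the union, over the finitely many skeletons $S$, of the stationary values of $\Phi_S$. This set is finite by Lemma 5, and it contains all critical values by Proposition 2. Choose $\gamma\in(0,1]$ such that $\mathcal V\cap(F^*,F^*+\gamma)=\emptyset$. ∎

**Proof of Theorem 3.** We arrange the units in an odd cycle in which neighbors would ideally be antipodal.

Let $l=d=q=2$, $m=R=R_0=1$, $\sigma_1(z)=1+z$, $\sigma_2(z)=z^2$, and $\ell(a,y)=-ya$. The data are the inputs $\pm e_1,\pm e_2$ with label $1$ and five copies of the input $0$ with label $-1$.

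Denote the first-layer rows by $\theta_v$. A second-layer unit has the preactivation $x\mapsto a_u+\langle b_u,x\rangle$, where $a_u=\sum_vW_{uv}$ and $b_u=\sum_vW_{uv}\theta_v$. Therefore,

$$
F=-\frac19\sum_uW_{ou}\bigl(2\|b_u\|_2^2-a_u^2\bigr).
$$

Since $|a_u|\le1$ and $\|b_u\|_2\le1$, we have $F\ge-2/9$. Two antipodal unit rows with weights $\pm1/2$ attain this bound, so $F^*=-2/9$.

For odd $N\ge3$, put $\alpha=\pi-\pi/N$, and index both hidden layers by $\mathbb Z/N\mathbb Z$. Let $\theta_v=(\cos v\alpha,\sin v\alpha)$. Give the second-layer unit $v$ the weights $1/2$ and $-1/2$ on the first-layer units $v$ and $v+1$. Let all output weights be $1/N$.

The points $\pm\theta_v$ are the vertices of a regular $2N$-gon. We have $a_v=0$, and $b_v=(\theta_v-\theta_{v+1})/2$ is the midpoint of an edge, with norm $\cos(\pi/(2N))$. Each row minimizes the linearization of $F$ over its ball:

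- The gradient in the output row has equal, negative entries.
- The gradient in the second-layer row $v$ has the entries $-\frac4{9N}\langle b_v,\theta_{v'}\rangle$, and $b_v$ maximizes $\langle b_v,\cdot\rangle$ over the polygon.
- The gradient in $\theta_v$ is $-\frac1{9N}(2\theta_v-\theta_{v-1}-\theta_{v+1})=-\frac{2-2\cos\alpha}{9N}\theta_v$.

The parameter is thus critical. Its value $-\frac29\cos^2(\pi/(2N))$ exceeds $F^*$ and tends to $F^*$. ∎

**Proof of Theorem 4.** Apply Proposition 3 with $\varepsilon/2$. Then apply Proposition 4 conditionally on the initialization, with $w$ so large that its hypothesis holds and $Cw^{-1/12}\le\varepsilon/2$. If $\|x_i\|_\infty\le1$, then $\|x_i\|_2^2\le d$. For $q=1$, all requirements therefore follow from $w\ge(2d)^{C\varepsilon^{-4l}}$ with a suitable $C$. ∎

### A.2 Proof of Proposition 1

We use downward induction over the layers. The output classes are singletons, so the claim for them is Lemma 1(2).

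Assume the claim for layer $j+1$, and let $v,v'$ belong to the same class of layer $j$. Consider a unit $u$ with $W_{uv'}\ne0$. Let $\mathcal C$ be its class and $\kappa=\operatorname{sign}W_{uv'}$. Since $E_v=E_{v'}$, some $\tilde u\in\mathcal C$ has $\operatorname{sign}W_{\tilde uv}=\kappa$.

By the induction hypothesis, both $z_u$ and $z_{\tilde u}$ minimize $\langle\delta_u,\cdot\rangle$ over $Z_{j+1}$. Lemma 2(1) gives

$$
R\kappa\langle\delta_u,h_{v'}\rangle=\langle\delta_u,z_u\rangle=\langle\delta_u,z_{\tilde u}\rangle=R\kappa\langle\delta_u,h_v\rangle .
$$

Thus $\langle\delta_u,h_v-h_{v'}\rangle=0$. Multiplying by $W_{uv'}$ and summing over $u$ yields $\langle b_{v'},h_v-h_{v'}\rangle=0$.

The two units have the same pattern, so Lemma 1(3) gives $\langle\delta_{v'},z_v-z_{v'}\rangle=0$. Since $z_{v'}$ minimizes $\langle\delta_{v'},\cdot\rangle$ over $Z_j$, so does $z_v$. ∎

### A.3 Proof of Proposition 2

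A curve of configurations induces a motion of all units. This motion can violate the network equations, but the multipliers do not see the violation to first order.

*Step 1: The configuration.* For each class $\mathcal C$, choose $\zeta_{\mathcal C,0},\dots,\zeta_{\mathcal C,n}$ from $\{z_u:u\in\mathcal C\}$ so that they span the affine hull of this set. Choose $\mu_{\mathcal C,1},\dots,\mu_{\mathcal C,n}$ from $\{\delta_u:u\in\mathcal C\}$ so that they span its linear hull. Repetitions are allowed. Conditions (V1) and (V2) are immediate.

For (V3), write $\mu_{\mathcal C,a}=\delta_{u'}$, $\zeta_{\mathcal C,b}=z_{u''}$, and $\zeta_{\mathcal C',c}=z_v$. By the definition of an edge, some $u\in\mathcal C$ has $\operatorname{sign}W_{uv}=\kappa$. Proposition 1 and Lemma 2(1) give

$$
\langle\delta_{u'},z_{u''}\rangle=\langle\delta_{u'},z_u\rangle=R\kappa\langle\delta_{u'},h_v\rangle .
$$

For (V4), take $u\in\mathcal C$ with $\|W_u\|_1<R$. The same two results give $\langle\delta_{u'},z_{u''}\rangle=\langle\delta_{u'},z_u\rangle=0$. We have thus defined an $\omega\in\Omega_S$, and $\Phi_S(\omega)=F(\Theta)$.

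*Step 2: Moving the units.* For each unit $u$ with class $\mathcal C$, fix coefficients such that

$$
z_u=\sum_b\alpha_{ub}\zeta_{\mathcal C,b},\qquad\sum_b\alpha_{ub}=1,\qquad\delta_u=\sum_a\beta_{ua}\mu_{\mathcal C,a}.
$$

For output units, take $\alpha_{u0}=1$ and all other $\alpha_{ub}=0$. Let $c(\tau)=(\zeta(\tau),\mu(\tau))$ be a $C^1$-curve in $\Omega_S$ with $c(0)=\omega$. Define

$$
z_u(\tau)=\sum_b\alpha_{ub}\zeta_{\mathcal C,b}(\tau),\qquad
\delta_u(\tau)=\sum_a\beta_{ua}\mu_{\mathcal C,a}(\tau),
$$

and, for hidden units in layer $j$,

$$
h_u(\tau)=\sum_b\alpha_{ub}\,\sigma_j\bigl(\zeta_{\mathcal C,b}(\tau)\bigr).
$$

On the vectors of one pattern, $\sigma_j$ agrees with an affine map. By (V1), $h_u(\cdot)$ is therefore $C^1$, and $h_u(0)=h_u$. Dots will denote derivatives at $\tau=0$.

Apply Lemma 1(3) to the pairs $\zeta_{\mathcal C,b}(\tau),\zeta_{\mathcal C,b}(0)$, sum with the coefficients $\alpha_{vb}$, and differentiate. This gives

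$$
\langle\delta_v,\dot z_v\rangle=\langle b_v,\dot h_v\rangle\qquad\text{for every hidden unit }v. \tag{3}
$$

*Step 3: The defect.* For $u$ in a layer $j\ge2$, put

$$
\chi_u(\tau)=z_u(\tau)-\sum_vW_{uv}h_v(\tau),
$$

with the weights held fixed. Then $\chi_u(0)=0$.

Condition (V3) is preserved under linear combinations in the index $a$ and under affine combinations in $b$ and $c$. Whenever $W_{uv}\ne0$, it thus yields

$$
\langle\delta_u(\tau),z_u(\tau)\rangle=R\operatorname{sign}(W_{uv})\langle\delta_u(\tau),h_v(\tau)\rangle .
$$

Multiplying by $|W_{uv}|/R$ and summing over $v$, we obtain

$$
\langle\delta_u(\tau),\chi_u(\tau)\rangle=\Bigl(1-\frac{\|W_u\|_1}R\Bigr)\langle\delta_u(\tau),z_u(\tau)\rangle=0 .
$$

Indeed, either the first factor vanishes, or the class of $u$ is slack and (V4) applies. Differentiating and using $\chi_u(0)=0$ gives

$$
\langle\delta_u,\dot z_u\rangle=\sum_vW_{uv}\langle\delta_u,\dot h_v\rangle. \tag{4}
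$$

*Step 4: Telescoping.* Let $Q_j$ be the sum of $\langle\delta_u,\dot z_u\rangle$ over the units of layer $j$. Summing (4) over layer $j+1$ and using (3) gives

$$
Q_{j+1}=\sum_v\langle b_v,\dot h_v\rangle=Q_j .
$$

For $u$ in a first-layer class $\mathcal C$, the function $\tau\mapsto\langle\delta_u,\zeta_{\mathcal C,b}(\tau)\rangle$ is minimal at $\tau=0$, by (V2) and Proposition 1. Hence $Q_1=0$, and therefore $Q_{l+1}=0$.

By Lemma 1(1), the function $\tau\mapsto\Phi_S(c(\tau))-\sum_o\langle\delta_o,z_o(\tau)\rangle$ is also minimal at $\tau=0$. If $(\Phi_S\circ c)'(0)$ exists, it must equal $Q_{l+1}=0$. ∎

### A.4 Proof of Proposition 3

We approximate a nearly optimal network by a forest and show that the initialization contains many copies of each of its nodes.

*Step 1: Column sums.* The absolute entries of a column of $\Theta^j$, $1\le j<l$, are independent and lie in $[0,R]$. By exchangeability within the rows, they have mean at most $R/w$. Their sum $Y$ therefore satisfies $\mathbb Ee^{Y/R}\le e^{e-1}\le6$. By Markov's inequality and a union bound, the first condition of Definition 4 fails with probability at most $6lw^{-4}$.

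*Step 2: The forest.* Fix a feasible network $\Gamma$ of any width with $F(\Gamma)\le F^*+\varepsilon/2$, and fix an integer $k\ge2$. Starting from the output units of $\Gamma$, apply Lemma 2(3) recursively. This gives a forest whose nodes are labeled by units of $\Gamma$. Every node $\nu$ outside layer $1$ has children $\nu_1,\dots,\nu_k$ and signs $\kappa_a$ with

$$
\Bigl\|z_\nu-\frac Rk\sum_a\kappa_ah_{\nu_a}\Bigr\|_{\mathrm{av}}\le\frac{RB}{\sqrt k}. \tag{5}
$$

The forest has at most $mlk^l$ hidden nodes.

Put $c_1=3R_0+2$ and $c_{j+1}=RLc_j+2RB$. A unit $u$ of the initialization is a *copy* of a node $\nu$ in the same layer $j$ if $\|z_u-z_\nu\|_{\mathrm{av}}\le c_j/\sqrt k$.

*Step 3: The first layer.* A first-layer unit copies a given node with probability at least some $\pi_k>0$ that does not depend on $w$. This holds because the Gaussian law has full support and the projection is nonexpansive. Put $\lambda_1=\log(2/\pi_k)$.

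For $q=1$ and $\|x_i\|_\infty\le1$, we need an explicit bound. Let $\theta$ be the row of the node.

If $d<2k$, the unprojected row is within sup-distance $k^{-2}$ of $\theta$ with probability at least $(Ck^2)^{-2k}$. Its projection is then within $\ell_1$-distance $d/k^2\le2/k$ of $\theta$, so the unit is a copy.

If $d\ge2k$, apply Lemma 2(3) to the input coordinates. This gives a feasible row $c'$ with at most $k$ nonzero entries and preactivation error at most $R_0/\sqrt k$. Add entries of magnitude $(R_0-\|c'\|_1)/k$ on $k$ unused coordinates. Averaging over their signs shows that some choice adds an error of at most $R_0/\sqrt k$. The new row has $\ell_1$-norm $R_0$ and at most $2k$ nonzero entries. Lemma 3, with $R_0$ and $2k$ in place of $R$ and $k$, now bounds the probability of a copy from below.

In both cases, we can take

$$
\lambda_1\le Ck\log(2kd). \tag{6}
$$

*Step 4: The other hidden layers.* Put $\Lambda=C(\log k+\sqrt{\log w})$ with a sufficiently large $C$. Define $\lambda_{j+1}=k(\lambda_j+\Lambda)$ and $M_j=we^{-\lambda_j}$. Then $\lambda_j\le k^{l-1}(\lambda_1+l\Lambda)$ for all $j\le l$. Assume from now on that

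$$
\log w\ge C\bigl(k^{l-1}\lambda_1+k^{2l}\bigr). \tag{7}
$$

With a suitable constant, this ensures that $M_j\ge w^{3/4}\ge2k$ for all $j\le l$.

We show inductively that every node in layer $j$ has at least $M_j$ copies. Let $j<l$, condition on the first $j$ layers, and assume the claim for layer $j$. Consider a node $\nu$ in layer $j+1$.

There are at least $(M_j/2)^k$ tuples of distinct units $(v_1,\dots,v_k)$ in which $v_a$ copies $\nu_a$. They form at least $(M_j/(2k))^k$ different sets. Choose one tuple for each set, and apply Lemma 3 to $c=\frac Rk\sum_a\kappa_ae_{v_a}$. If $\mathcal E_c$ occurs for the row of a unit $u$, then (5) gives

$$
\|z_u-z_\nu\|_{\mathrm{av}}\le\frac{RB}k+\frac{RLc_j}{\sqrt k}+\frac{RB}{\sqrt k}\le\frac{c_{j+1}}{\sqrt k}.
$$

These events are disjoint. The unit $u$ is therefore a copy of $\nu$ with probability at least

$$
\Bigl(\frac{M_j}{2k}\Bigr)^k(Ck^2w)^{-k}e^{-C\sqrt{\log w}}\ge2e^{-\lambda_{j+1}}.
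$$

The rows are independent. By Chernoff's bound, $\nu$ has fewer than $M_{j+1}$ copies with probability at most $e^{-M_{j+1}/4}$. The same bound and Step 3 start the induction. The total failure probability is at most $mlk^l\exp(-w^{3/4}/4)$.

*Step 5: The output matrix.* For an output node $o$ with children $\nu_a$ and signs $\kappa_a$, let $U_a$ be the uniform probability vector on the copies of $\nu_a$. Put $A_o=\frac Rk\sum_a\kappa_aU_a$. This row is feasible, and its entries are at most $Rw^{-3/4}$ in magnitude.

By (5), the resulting output differs from that of $\Gamma$ by at most $c_{l+1}/\sqrt k$ in $\|\cdot\|_{\mathrm{av}}$. The objective value is thus at most $F(\Gamma)+mLc_{l+1}/\sqrt k$. For $k=\lceil C\varepsilon^{-2}\rceil$, this is at most $F^*+\varepsilon$.

Under (7), the failure probabilities of Steps 1 and 4 add up to at most $1/(2w)$. Condition (7) holds for all large $w$. Given (6), it holds for $w\ge(2d)^{C\varepsilon^{-4l}}$. ∎

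### A.5 Proof of Proposition 4

The output layer catches up with the matrix $A$ from Definition 4 before the hidden layers can spoil it. Put $H=\sum_{t<T}\eta_t\in[w^{-2/3},2w^{-2/3}]$.

*Step 1: Drift of the hidden layers.* The output signals in (1) have $\ell_1$-norm at most $L$. Passing down one layer multiplies this norm by at most $LR$. Hence $\sum_u|\delta_u|\le C$ in every layer and for every sample.

In the layers $2,\dots,l$, the gradient in row $u$ has $\ell_1$-norm at most $wB|\delta_u|$. By Lemma 2(2), the $\ell_1$-changes of all rows of such a layer add up to at most $Cw\eta_t$ in step $t$. In the first layer, nonexpansiveness shows that the sup-norm changes of all preactivations add up to at most $C\eta_t\max_i\|x_i\|_2^2\le Cw\eta_t$.

Fix $t\le T$, and let $\Delta_j$ be the sum of $\|z_u(t)-z_u(0)\|_\infty$ over layer $j$. Then $\Delta_1\le CwH$. In higher layers,

$$
z_u(t)-z_u(0)=\sum_v\bigl(W_{uv}(t)-W_{uv}(0)\bigr)h_v(t)+\sum_vW_{uv}(0)\bigl(h_v(t)-h_v(0)\bigr).
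$$

The bound on the column sums gives $\Delta_{j+1}\le CwH+5RL(\log w)\Delta_j$ for $j<l$. Therefore,

$$
\Delta_l\le Cw^{1/3}(\log w)^{l-1}\le Cw^{2/3}.
$$

Let $\Gamma_t$ be $\Theta_t$ with its output matrix replaced by $A$. The outputs of $\Gamma_t$ and $\Gamma_0$ differ by at most $Rw^{-3/4}L\Delta_l$. Hence,

$$
F(\Gamma_t)\le F^*+\varepsilon+Cw^{-1/12}. \tag{8}
$$

*Step 2: Progress of the output layer.* Let $F_t$ be the objective on the minibatch of step $t$. It is convex in the output matrix, and the output block of $G_t$ is a subgradient with squared norm at most $Cw$. Nonexpansiveness of the projection gives

$$
\|\Theta^l_{t+1}-A\|_2^2\le\|\Theta_t^l-A\|_2^2-2\eta_t\bigl(F_t(\Theta_t)-F_t(\Gamma_t)\bigr)+Cw\eta_t^2,
$$

with the entrywise Euclidean norm. Since $\Theta^l_0=0$, $\|A\|_2^2\le mR^2w^{-3/4}$, and $\eta_t\le w^{-2}$, summation yields

$$
\frac1H\sum_{t<T}\eta_t\bigl(F_t(\Theta_t)-F_t(\Gamma_t)\bigr)\le Cw^{-1/12}. \tag{9}
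$$

*Step 3: Sampling noise.* The variables $\eta_t[(F-F_t)(\Theta_t)-(F-F_t)(\Gamma_t)]$ are martingale differences bounded by $4LB\eta_t$. Moreover, $\sum_{t<T}\eta_t^2\le Hw^{-2}$. By Azuma's inequality, their sum exceeds $Hw^{-1/12}$ with probability at most

$$
\exp\bigl(-Hw^{11/6}/C\bigr)\le e^{-w/C}\le\frac1{2w}.
$$

Outside this event, (8) and (9) bound the weighted average $H^{-1}\sum_{t<T}\eta_tF(\Theta_t)$ by $F^*+\varepsilon+Cw^{-1/12}$. The minimum satisfies the same bound. ∎

### A.6 Proof of Proposition 5

*Part 1.* We claim that for some $\rho\le1$, every interpolated $\rho$-run with $F(\Theta_0)\le c$ satisfies

$$
F\le c+\varepsilon\ \text{ on }[0,2]\qquad\text{and}\qquad F\le c\ \text{ on }[1,2].
$$

Otherwise, take counterexamples with $\rho\to0$ and pass to a limit curve by Lemma 4. This curve satisfies $F(\Theta(0))\le c$. It also satisfies either $F(\Theta(\tau))\ge c+\varepsilon$ for some $\tau\in[0,2]$, or $F(\Theta(\tau))\ge c$ for some $\tau\in[1,2]$.

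The first case contradicts monotonicity. In the second case, $F$ equals $c$ along the curve on $[0,1]$. Then $\Theta(0)$ is critical with value $c$, which contradicts $c\notin\mathcal V$. This proves the claim.

Since $\rho\le1$, some iterate has its time in $[1,2]$. Restart the run from that iterate, and repeat.

*Part 2.* Take $c\notin\mathcal V$ with $c>\liminf_tF(\Theta_t)$, and take $\varepsilon>0$. There are arbitrarily late iterates with $F(\Theta_t)\le c$. Part 1 therefore gives $\limsup_tF(\Theta_t)\le c+\varepsilon$. Since $\mathcal V$ is finite, $c$ can be arbitrarily close to the lower limit, so $F(\Theta_t)$ converges.

Now apply Lemma 4 to later and later tails. Along the limit curve, $F$ is constant and equal to $\lim_tF(\Theta_t)$. This limit is thus a critical value. ∎

### A.7 Proofs of Lemmas 1–5

**Proof of Lemma 1.** Write the vector $V$ from Definition 1 as $\frac1n\sum_iV_i$, where $V_i$ is a convex combination of backpropagation gradients for sample $i$. Let $\delta_{u,i}$ be $1/n$ times the same convex combination of the signals (1) at unit $u$.

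Part 1 holds because subdifferentials are convex.

The entry of $V$ for $W_{uv}$ is $\langle\delta_u,h_v\rangle$, and its row for a first-layer unit is $\sum_i\delta_{u,i}x_i$. Varying one row at a time in Definition 1 gives Part 2.

For Part 3, consider one coordinate $i$. If $z_{v,i}$ is a breakpoint, then $z_i=z_i'$, and the coordinate contributes zero to both sides. Otherwise, $\sigma_j$ has a single slope $a$ on the cell of $z_{v,i}$. Averaging (1) then gives $\delta_{v,i}=ab_{v,i}$, while $\sigma_j(z_i)-\sigma_j(z'_i)=a(z_i-z_i')$. ∎

**Proof of Lemma 2.** For Part 1, put $\lambda=\max_v|\langle\delta,h_v\rangle|$. The minimal value is $-R\lambda$, so

$$
0=\langle\delta,z\rangle+R\lambda=\sum_v|\theta_v|\bigl(\operatorname{sign}(\theta_v)\langle\delta,h_v\rangle+\lambda\bigr)+(R-\|\theta\|_1)\lambda .
$$

All terms on the right are nonnegative and must vanish. This gives both claims.

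For Part 2, recall that $\Pi_R$ acts by soft thresholding. It moves $\theta+\xi$ by exactly $(\|\theta+\xi\|_1-R)_+\le\|\xi\|_1$ in $\ell_1$-norm. The triangle inequality gives the claim.

For Part 3, note that $z$ is the mean of a random vector with values in $\{\pm Rh_v\}$. The average of $k$ independent copies has mean squared error at most $R^2B^2/k$, so some realization has at most that squared error. ∎

**Proof of Lemma 3.** Put $\vartheta=s\sqrt{2\log(4p)}$ and $\beta=R/k^2$. Let $\mathcal E_c$ be the event that

$$
\operatorname{sign}(c_v)\,g_v\in\bigl(\vartheta+|c_v|,\ \vartheta+|c_v|+\beta\bigr]\ \text{ if }c_v\ne0,\qquad|g_v|\le\vartheta\ \text{ if }c_v=0 .
$$

On this event, $\{v:|g_v|>\vartheta\}$ is the support of $c$, which proves disjointness.

On $\mathcal E_c$, the projection soft-thresholds $g$ at the level $\vartheta'$ that solves $\sum_v(|g_v|-\vartheta')_+=R$. This sum exceeds $R$ at $\vartheta$ and is at most $R$ at $\vartheta+\beta$. Thus $\vartheta'\in(\vartheta,\vartheta+\beta]$. The projection therefore vanishes outside the support of $c$, and each of its other entries differs from that of $c$ by at most $\beta$. The $\ell_1$-distance is at most $k\beta=R/k$.

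The conditions outside the support hold with probability at least $1-2pe^{-\vartheta^2/(2s^2)}=1/2$. Let $k'\le k$ be the size of the support. The numbers $|c_v|+\beta$ on the support add up to at most $2R$. Bounding the Gaussian density by its values at the right endpoints of the intervals gives

$$
\mathbb P(\mathcal E_c)\ge\frac12\Bigl(\frac{\beta}{4ps\sqrt{2\pi}}\Bigr)^{k'}\exp\Bigl(-\frac{2\vartheta R+2R^2}{s^2}\Bigr)\ge(Ck^2p)^{-k}e^{-C\sqrt{\log p}}.
$$

∎

**Proof of Lemma 4.** We identify the limit dynamics and then apply a chain rule.

*Step 1: Compactness.* The interpolated runs are $K$-Lipschitz curves in the compact set $\mathcal M$. Along a subsequence, they converge uniformly on $[0,2]$ to a Lipschitz curve $\Theta(\cdot)$. Along a further subsequence, the piecewise-constant interpolations $V^\nu(\cdot)$ of the vectors $V_t$ converge weakly in $L^2$ to some $V(\cdot)$.

The map $D$ is bounded and has convex values. Its graph is closed, because the subdifferentials used in (1) have closed graphs. For every direction $e$, it follows that

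$$
\limsup_\nu\langle e,V^\nu(\tau)\rangle\le\max_{U\in D(\Theta(\tau))}\langle e,U\rangle .
$$

By Fatou's lemma, $\langle e,V(\tau)\rangle$ obeys the same bound almost everywhere. A countable dense set of directions then gives $V(\tau)\in D(\Theta(\tau))$ for almost every $\tau$.

*Step 2: The limit dynamics.* For $\Gamma\in\mathcal M$, nonexpansiveness gives

$$
\|\Theta_{t+1}-\Gamma\|_2^2\le\|\Theta_t-\Gamma\|_2^2-2\eta_t\langle V_t+\xi_t,\Theta_t-\Gamma\rangle+K^2\eta_t^2 .
$$

Sum over the steps in a time interval $[\tau_1,\tau_2]\subset[0,2]$. By summation by parts, the terms with $\xi_t$ contribute at most $2\rho_\nu(\operatorname{diam}\mathcal M+3K)$ in absolute value. The last terms contribute at most $3K^2\rho_\nu$. In the limit,

$$
\|\Theta(\tau_2)-\Gamma\|_2^2-\|\Theta(\tau_1)-\Gamma\|_2^2\le-2\int_{\tau_1}^{\tau_2}\langle V,\Theta-\Gamma\rangle\,d\tau .
$$

Differentiating for a countable dense set of $\Gamma$ shows that, for almost every $\tau$,

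$$
\langle\dot\Theta(\tau)+V(\tau),\Gamma-\Theta(\tau)\rangle\ge0\qquad\text{for all }\Gamma\in\mathcal M. \tag{10}
$$

Insert $\Gamma=\Theta(\tau\pm a)$, divide by $a$, and let $a\downarrow0$. This gives $\langle V,\dot\Theta\rangle=-\|\dot\Theta\|_2^2$ almost everywhere.

*Step 3: The chain rule.* The weights, preactivations, activations, and losses are Lipschitz along the curve. At almost every time, they are therefore all differentiable. Fix such a time and a sample $i$.

If $z_{v,i}$ sits at a point with different one-sided slopes, the differentiability of $h_{v,i}$ forces $\dot z_{v,i}=0$. Thus $\dot h_{v,i}=\sigma'_v\dot z_{v,i}$ for every admissible slope. For a subgradient $r$ of the loss, the function $\ell(g_{\Theta(\cdot)}(x_i),y_i)-\langle r,g_{\Theta(\cdot)}(x_i)\rangle$ is minimal at the fixed time. The derivative of the loss is therefore $\sum_or_o\dot z_{o,i}$.

With the signals (1), the product rule gives

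$$
\sum_{u\text{ in layer }j+1}\delta_u\dot z_{u,i}=\sum_{u,v}\delta_uh_{v,i}\dot W_{uv}+\sum_{v\text{ in layer }j}\delta_v\dot z_{v,i}.
$$

Telescoping over the layers shows that the derivative of the loss equals $\langle G,\dot\Theta\rangle$ for every backpropagation gradient $G$. Taking convex combinations and averaging over the samples, we obtain

$$
(F\circ\Theta)'=\langle V,\dot\Theta\rangle=-\|\dot\Theta\|_2^2\qquad\text{almost everywhere}.
$$

So $F$ is nonincreasing along the curve. If $F(\Theta(1))=F(\Theta(0))$, the curve is constant on $[0,1]$, and (10) shows that $\Theta(0)$ is critical. ∎

**Proof of Lemma 5.** Partition the domain into finitely many tame $C^1$-submanifolds on which the function is $C^1$. At a stationary point, the differential of the restriction to its submanifold vanishes. The set where this differential vanishes is tame, so it is itself a finite union of connected $C^1$-submanifolds. The function is constant on each of them. ∎
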